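\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\play}{\mathcal{K}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\strat}{\mathcal{X}}
\newcommand{\game}{\mathfrak{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pm}{\bar P}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title[Power Allocation Games with General Objectives]{Power Allocation Games with General Rate--Power Objectives in Parallel Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When all users of a parallel multiple access channel (MAC) maximize their rates, the resulting potential game is known to have a unique Nash equilibrium almost surely. We extend this theorem to users with different quasi-concave utilities of rate and total power, for whom an exact potential need not exist. For independent nonatomic channel gains, and under basic monotonicity and closedness assumptions, the equilibrium is almost surely unique provided that each user's demand for rate satisfies a monotonicity condition which we call normality. This covers every mixture of rate maximization, energy efficiency, power pricing and rate targets, with no restriction on interference. The condition cannot be weakened: any utility that violates it, placed alongside one rate maximizer and one user with a rate target, yields multiple equilibria on an open set of gains in a suitable network. Finally, for normal users and almost all gains, a discrete-time multiplicative replicator scheme with suitably decreasing common steps converges from every positive initial allocation. For rate, energy efficiency and linear pricing objectives, any constant step up to $1/2$ gives geometric convergence.
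\end{abstract}

\maketitle

\section{Introduction}

The terminals that share a wireless uplink seldom want the same thing. One seeks throughput, another needs a fixed rate at the least possible power, and a third is concerned with the number of bits it can extract from its battery. If each pursues its own objective, the network can only be predicted once we know \emph{a}) for which objectives the Nash equilibrium is unique; and \emph{b}) whether the users can find it from their own measurements.

For the parallel multiple access channel (MAC) with single user decoding, both questions have been answered when all users maximize their rates. Mertikopoulos, Belmega, Moustakas and Lasaulce \cite{MBML10} showed that the usual weak-interference conditions (such as those of \cite{SPB08}) typically fail in this model, that the equilibrium is nevertheless unique almost surely, and that the replicator dynamics converge to it. Their later paper \cite{MBML12} adds an exponential convergence rate and treats fading channels. Generic uniqueness is also known for the closely related linear Fisher markets \cite{KLN23}. All these results use a convex potential, which makes the equilibrium set convex from the start.

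Other objectives have mostly been studied in the more general parallel interference channel. Pang, Scutari, Facchinei and Wang \cite{PSFW08} consider power minimization under rate constraints. Stupia, Sanguinetti, Bacci and Vandendorpe \cite{SSBV15} mix rate maximizers with energy efficiency maximizers, and Bacci, Belmega, Mertikopoulos and Sanguinetti \cite{BBMS15} combine energy efficiency with rate constraints. In each case, uniqueness is obtained under sufficient conditions on the channel coefficients. Such conditions are ill suited to the MAC, where a signal interferes exactly as strongly as it is received: that of \cite{PSFW08}, for instance, never holds there with two or more users. Nor can uniqueness be taken for granted, since the multi-carrier game with sigmoidal efficiency functions of \cite{MCPS06} may have several equilibria or none.

In this paper, we let each user of a parallel MAC have his own quasi-concave utility of Shannon rate and total power, subject to the basic assumptions of Definition~\ref{def:admissible}. We view such a user as a consumer who has an endowment of rate and buys more of it with power. We call him \emph{normal} if he does not buy more when the price and the endowment both rise. Rate maximization, energy efficiency, pricing and rate targets are all normal. Our main result is that \emph{every population of normal users has a unique equilibrium almost surely} (Theorem~\ref{thm:unique}), which contains the uniqueness theorem of \cite{MBML10}. We also prove a converse (Theorem~\ref{thm:converse}): \emph{no further admissible utility can be added to the normal ones without losing this guarantee}.

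We then turn to learning. A multiplicative version of the replicator dynamics, in which each user observes only his own signal to interference-plus-noise ratios (SINRs), converges almost surely in every normal game if the users share a suitably decreasing step sequence. For rate, energy efficiency and linear pricing objectives, it converges geometrically with a constant step that does not depend on the network (Theorem~\ref{thm:convergence}).

Several of our tools have earlier origins. That random gains exclude cycles of ties is the key observation of \cite{MBML10}. Orienting the difference of two solutions is a standard device for network flows, and it also appears in the study of triangulations of products of simplices \cite{Po09}. Our learning rule is a relative of proportional response in Fisher markets \cite{Zh11}, whose convergence under gross substitutes and normal goods assumptions is studied in \cite{CCT25}. Finally, our convergence proof draws on the link between order preservation and non-expansiveness \cite{CT80}, on order arguments in power control \cite{Ya95}, and on the classical contraction estimate for stochastic matrices \cite{Se81}.

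\subsection*{Notational Conventions}
As in \cite{MBML10}, users are indexed by $k,\ell$ and receiver nodes by $\alpha$. A pair $(k,\alpha)$ is a \emph{link}. Sets of links are regarded as bipartite graphs, whose \emph{vertices} $i,j$ may be either users or nodes. We write $[x]^{+}=\max\{x,0\}$.

\section{The System Model}

A finite set $\play$ of users transmits to a finite set $\act$ of nodes operating in orthogonal bands. Node $\alpha$ has bandwidth $b_\alpha>0$ (not necessarily normalized) and noise level $\sigma_\alpha^2>0$. The gains $g_{k\alpha}>0$ are static, independent and nonatomic, and ``almost surely'' (a.s.) refers to their law.\footnote{Applying the results to exponential gains shows that the exceptional sets are Lebesgue null. Hence correlated gains with a joint density are covered too.} All other data are deterministic. User $k$ picks an allocation from
\[
\strat_k=\Big\{p_k\in\R_+^{\act}: P_k\equiv\sum\nolimits_\alpha p_{k\alpha}\le \Pm_k\Big\},\qquad 0<\Pm_k<\infty,
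\]
and $\strat=\prod_k\strat_k$. The power received at node $\alpha$ and the \emph{share} of user $k$ in it are
\[
y_\alpha=\sigma_\alpha^2+\sum\nolimits_\ell g_{\ell\alpha}p_{\ell\alpha},
\qquad s_{k\alpha}=g_{k\alpha}p_{k\alpha}/y_\alpha .
\]
The shares determine the profile $p$, because
\begin{equation}\label{eq:noise}
\sigma_\alpha^2/y_\alpha=1-\sum\nolimits_k s_{k\alpha}.
\end{equation}
Under single user decoding, the rate of user $k$ and his marginal rates are
\[
R_k=\sum_\alpha b_\alpha\log\Big(1+\frac{g_{k\alpha}p_{k\alpha}}{y_\alpha-g_{k\alpha}p_{k\alpha}}\Big),
\qquad
v_{k\alpha}=\frac{\partial R_k}{\partial p_{k\alpha}}=\frac{b_\alpha g_{k\alpha}}{y_\alpha}.
\]
It will be essential to split the rate as $R_k=S_k+I_k$, where
\begin{equation}\label{eq:split}
S_k=\sum_\alpha b_\alpha s_{k\alpha}=\sum_\alpha p_{k\alpha}v_{k\alpha},
\qquad
I_k=\sum_\alpha b_\alpha\phi(s_{k\alpha}),
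\end{equation}
and $\phi(s)=-\log(1-s)-s$. Both parts are strictly increasing in each of the user's shares.

In the game $\game$, user $k$ receives the payoff $u_k(p)=U_k(R_k,P_k)$. We drop the index $k$ when discussing a single user.

\begin{definition}\label{def:admissible}
The \emph{demand} of a utility $U:\R_+\times[0,\Pm]\to\R$ at endowment $I\ge0$ and price $w>0$ is
\[
D(I,w)=\operatorname*{arg\,max}_{0\le S\le \Pm/w}U(I+S,wS).
\]
We call $U$ \emph{admissible} if:
\begin{enumerate}
\item $U$ is quasi-concave;
\item $U$ is nondecreasing in $R$, and $U(R',P')>U(R,P)$ if $R'>R$ and $P'<P$;
\item $D$ has nonempty values and a closed graph (automatic for continuous $U$).
\end{enumerate}
An admissible utility is \emph{normal} if
\begin{equation}\label{eq:normal}
S\in D(I,w),\quad S'\in D(I',w'),\quad I'>I,\quad w'>w\quad\Longrightarrow\quad S'\le S. \tag{N}
\end{equation}
\end{definition}

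All utilities below are admissible. The demand is then a compact interval $[D^-,D^+]$, with $D^+$ upper and $D^-$ lower semicontinuous.

\begin{example}\label{ex:standard}
Let $C,\pi,R^{0}>0$ and put $\tau=\min\{[R^{0}-I]^+,\Pm/w\}$. Consider:
\begin{itemize}
\item[(a)] \emph{Rate maximization}: $U=R$, with $D=\{\Pm/w\}$. This is the case of \cite{MBML10}.
\item[(b)] \emph{Energy efficiency}: $U=R/(C+P)$. The demand is $\{\Pm/w\}$, $[0,\Pm/w]$ or $\{0\}$ according as $wI-C$ is negative, zero or positive.
\item[(c)] \emph{Linear pricing}: $U=R-\pi P$. The demand is as in (b), with $\pi w-1$ in place of $wI-C$.
\item[(d)] \emph{Power minimization with a rate target}: $U=-P$ if $R\ge R^{0}$, and $U=R-R^{0}-\Pm$ otherwise. Here $D=\{\tau\}$.
\item[(e)] \emph{Energy efficiency with a rate target}: $U=R/(C+P)$ if $R\ge R^{0}$, and $U=R-R^{0}$ otherwise. The demand is as in (b), with $\tau$ in place of $0$.
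\end{itemize}
These formulas show that all five utilities are normal. Even so, $\game$ need not have an exact potential. For two users of type (b) on one node, $\partial^2u_k/\partial p_1\partial p_2=-bg_1g_2/(\sigma^4C_k)$ at $p=0$, and the two values differ if $C_1\ne C_2$.
\end{example}

\begin{example}
Let $f\ge0$ be concave and $c>0$ convex, both with positive continuous derivatives. Then $f(R)-c(P)$ and $f(R)/c(P)$ are normal. Indeed, a violation of \eqref{eq:normal} has $S'>0$ and $S<\Pm/w$, so the derivative of $U(I+S,wS)$ in $S$ is nonnegative at the primed triple and nonpositive at the other. For the difference, this is impossible because the derivative is $f'(I+S)-wc'(wS)$. For the ratio, the derivative has the sign of $\chi(wS)/w-\psi(I+S)-I$, where $\chi(P)=c(P)/c'(P)-P$ is nonincreasing and $\psi(R)=f(R)/f'(R)-R$ is nonnegative and nondecreasing. If this expression is nonnegative at the primed triple, then $\chi(w'S')>0$, so it is positive at the other triple.
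\end{example}

\begin{example}\label{ex:abnormal}
The concave utility $U=\min\{R-P,\,2R-3P\}$ is admissible but not normal: for $2/3<w<1$ and small $I$, its demand is $\{I/(2w-1)\}$.
\end{example}

\section{Equilibrium Analysis}

We first express the equilibrium conditions through the users' demands. We then compare two equilibria by means of a directed graph, and finally show that normality cannot be dispensed with.

\subsection{Nash Equilibrium Conditions}

Two elementary facts will be used repeatedly.

\begin{lemma}\label{lem:demand}
Let $U$ be admissible.
\begin{enumerate}
\item If $S\in D(I,w)$, $R<I+P/w$ and $P+S>0$, then $U(R,P)<U(I+S,wS)$.
\item Let $(S,I,w)$ vary continuously over an interval. If $S\le D^+(I,w)$ at one endpoint and $S\ge D^-(I,w)$ at the other, then $S\in D(I,w)$ somewhere.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $P>0$, take $P'<P$ so close to $P$ that $I+P'/w>R$. Then $U(R,P)<U(I+P'/w,P')\le U(I+S,wS)$. If $P=0<S$, apply this to the midpoint of $(R,P)$ and $(I+S,wS)$ and use quasi-concavity.

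(2) The sets $\{S\le D^+\}$ and $\{S\ge D^-\}$ are closed, nonempty and cover the interval, so they meet.
\end{proof}

Define the \emph{water level} of user $k$ by $w_k=\min_\alpha 1/v_{k\alpha}$. Thus, in every profile,
\begin{equation}\label{eq:level}
y_\alpha\ge b_\alpha g_{k\alpha}w_k .
\end{equation}
A link is \emph{tight} if equality holds in \eqref{eq:level}.

\begin{lemma}\label{lem:Nash}
The game $\game$ has a Nash equilibrium. A profile $p\in\strat$ is an equilibrium if and only if, for every $k$,
\begin{equation}\label{eq:Nash}
\text{all links $(k,\alpha)$ with $p_{k\alpha}>0$ are tight,}\qquad\text{and}\qquad S_k\in D_k(I_k,w_k).
\end{equation}
\end{lemma}

\begin{proof}
Fix $p_{-k}$ and suppose that $p_k$ satisfies \eqref{eq:Nash}. Then $P_k=w_kS_k$ by \eqref{eq:split}. Since $R_k$ is strictly concave in $p_k$, any $p_k'\neq p_k$ has
\[
R_k'<R_k+\sum\nolimits_\alpha v_{k\alpha}(p'_{k\alpha}-p_{k\alpha})\le I_k+P_k'/w_k ,
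\]
and also $P_k'+S_k>0$. By Lemma~\ref{lem:demand}(1), $p_k$ is the only best response.

Such a $p_k$ always exists. Let $N_\alpha$ be the noise plus interference seen by $k$ at $\alpha$, and set $p_{k\alpha}=[b_\alpha\lambda-N_\alpha/g_{k\alpha}]^+$ for $\lambda\ge\min_\alpha N_\alpha/(b_\alpha g_{k\alpha})$. This allocation has $w_k=\lambda$ and uses only tight links. As $P_k$ runs from $0$ to $\Pm_k$, the quantity $S_k$ runs from $0$ to $\Pm_k/\lambda$, so Lemma~\ref{lem:demand}(2) applies.

Hence \eqref{eq:Nash} characterizes the best response. As \eqref{eq:Nash} is a closed condition, the best response map is continuous, and Brouwer's theorem gives an equilibrium.
\end{proof}

\subsection{Comparing Equilibria through Directed Graphs}

Condition \eqref{eq:normal} says nothing about the case $w'=w$. Accordingly, we call a level $w$ \emph{flat} for a user if there are $S<S'$ and $I<I'$ with $S\in D(I,w)$ and $S'\in D(I',w)$. In Example~\ref{ex:standard}, the only flat level is $1/\pi$ in case (c).

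\begin{lemma}\label{lem:generic}
If all users are normal, then almost surely the following holds for all profiles at once: the tight links form a forest, and each of its trees contains at most one user whose water level is flat.
\end{lemma}

\begin{proof}
A normal user has only countably many flat levels. To see this, attach to each of them an open rectangle $(S,S')\times(I,I')$ as in the definition. If the rectangles of two levels $w<\tilde w$ met, we would have $S<\tilde S'$ and $I<\tilde I'$, contrary to \eqref{eq:normal}. So the rectangles are disjoint.

Along a path or cycle $k_0,\alpha_1,k_1,\dots,\alpha_n,k_n$ of tight links, we have
\begin{equation}\label{eq:chain}
\frac{w_{k_n}}{w_{k_0}}=\prod_{j=1}^n\frac{g_{k_{j-1}\alpha_j}}{g_{k_j\alpha_j}} .
\end{equation}
The links involved are distinct, so the product has a nonatomic law. For a cycle, it would have to equal $1$. For a path between two users at flat levels, it would have to lie in a fixed countable set. Both events are null, and there are finitely many paths and cycles.
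\end{proof}

We call the gains \emph{generic} if they avoid these null events.

\begin{theorem}\label{thm:unique}
If all users are normal, then $\game$ has exactly one Nash equilibrium for all generic gains, and hence almost surely.
\end{theorem}

\begin{proof}
The idea is to follow the transfer of shares between two equilibria. The relative change of the levels can only decrease along this transfer, while normality requires it to start at or below $1$ and to end at or above $1$.

Let $p\ne p'$ be equilibria. Draw an arc $k\to\alpha$ if $s'_{k\alpha}>s_{k\alpha}$, and an arc $\alpha\to k$ if $s'_{k\alpha}<s_{k\alpha}$. Since shares determine profiles, there is at least one arc. Label the vertices by
\[
\rho_k=w_k'/w_k,\qquad \rho_\alpha=y'_\alpha/y_\alpha .
\]
If $k\to\alpha$, the link is used in $p'$, so it is tight in $p'$. Then \eqref{eq:level} for $p$ gives $\rho_k\ge\rho_\alpha$, with equality only if the link is tight in $p$. If $\alpha\to k$, the link is tight in $p$, and \eqref{eq:level} for $p'$ gives $\rho_\alpha\ge\rho_k$. Thus \emph{labels do not increase along arcs, and an arc with equal labels is tight in $p$}.

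A directed cycle would therefore be a cycle of tight links, which is excluded. So a longest directed path leads from a vertex $i$ with no incoming arcs to a vertex $j\neq i$ with no outgoing arcs.

If $i$ is a node, the sum of its shares is smaller in $p'$, so $\rho_i<1$ by \eqref{eq:noise}. If $i$ is a user, none of his shares falls and one rises, so $S_i'>S_i$ and $I_i'>I_i$. By \eqref{eq:Nash} and \eqref{eq:normal}, we get $\rho_i\le1$, with equality only if $w_i$ is flat. Exchanging $p$ and $p'$ shows that $\rho_j\ge1$, with equality only if $j$ is a user and $w_j$ is flat.

Since $\rho_i\ge\rho_j$, all labels on the path equal $1$. The path is thus tight in $p$ and joins two users at flat levels, contradicting Lemma~\ref{lem:generic}.
\end{proof}

The theorem also applies to hard rate constraints without power caps, as in \cite{PSFW08,BBMS15}. A \emph{generalized equilibrium} is then a profile in which each user solves his constrained problem, given the powers of the others.

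\begin{corollary}\label{cor:GNE}
Suppose that each user either minimizes $P_k$ or maximizes $R_k/(C_k+P_k)$, over all $p_k\ge0$ with $R_k\ge R_k^{0}$. Almost surely, for all choices of $R_k^{0},C_k>0$ at once, there is at most one generalized equilibrium.
\end{corollary}

\begin{proof}
Given two, choose caps above all the total powers involved. Both profiles are then Nash equilibria for utilities of types (d) and (e). These have no flat levels, so genericity only requires that no cycle product in \eqref{eq:chain} equals $1$.
\end{proof}

\begin{remark*}
The uniqueness condition of \cite[Theorem~9]{PSFW08} asks that a certain matrix $\overline{\mathbf B}$ have positive principal minors. In a parallel MAC, its diagonal entries lie in $(0,1)$ and its other entries are below $-1$, so every $2\times2$ principal minor is negative.
\end{remark*}

\subsection{Necessity of Normality}

A single user who is not normal is enough to destroy uniqueness. By Example~\ref{ex:abnormal}, his utility may even be concave.

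\begin{theorem}\label{thm:converse}
Let user $1$ have any admissible utility that is not normal. There are three nodes, a user $2$ of type \textup{(d)} and a user $3$ of type \textup{(a)} such that $\game$ has at least two equilibria for all gains in a nonempty open set.
\end{theorem}

\begin{proof}
We will arrange for user $1$ either to leave node $2$ to user $3$ or to drive him out of it. User $2$ keeps the share of user $1$ at node $1$ nearly constant.

\smallskip
\emph{Step 1: a strict violation.} Write $D=D_1$. Take $S_0\in D(I_0,w_0)$ and $S_0'\in D(I_0',w_0')$ with $S_0<S_0'$, $I_0<I_0'$ and $w_0<w_0'$. Rotate the line $R=I_0+P/w_0$ about its point with $P=w_0S_0$ into a line $R=\tilde I+P/w$, with $w$ slightly above $w_0$. The points of the new line with $P>w_0S_0$ lie below the old line, so Lemma~\ref{lem:demand}(1) gives $D^+(\tilde I,w)\le S_0$. Rotating the second line in the same way, to a price $w'$ slightly below $w_0'$, gives an endowment $I'$ close to $I_0'$ with $D^-(I',w')\ge S_0'$. Choose $S_0<S<S'<S_0'$, and then $I$ slightly above $\tilde I$. By semicontinuity,
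\begin{equation}\label{eq:violation}
0<I<I',\qquad w<w',\qquad D^+(I,w)<S<S'<D^-(I',w').
\end{equation}

\emph{Step 2: the network.} The function $\phi(s)/s$ maps $(0,1)$ onto $(0,\infty)$, so every positive pair has the form $(bs,b\phi(s))$. Write $(S,I)=(b_1s_1,b_1\phi(s_1))$. For small $\eps\in(0,1-s_1)$, put $s_1'=s_1+\eps(1-w/w')$ and write
\[
\big(S'-b_1s_1',\ I'-b_1\phi(s_1')\big)=\big(b_2s_2,\ b_2\phi(s_2)\big).
\]
Set $\sigma_1^2=\eps w$ and $\sigma_2^2=(1-s_2)w'$, and choose $Y$ and $\sigma_3^2$ with
\[
\max\{w,\sigma_2^2\}<Y<\sigma_3^2<w'.
\]
Let $\Pm_3=b_2(Y-\sigma_2^2)$, and take $b_3$ so large that $\sigma_3^2+\Pm_3/b_3<w'$. The five main gains are given by
\[
b_1g_{11}=b_2g_{12}=g_{21}=b_2g_{32}=b_3g_{33}=1 .
\]
User $2$ has the target $-b_1\log(s_1+\eps)$, which corresponds to the share $1-s_1-\eps$ at node $1$. His cap is $\Lambda=2\Pm_1/S'$; note that $\Lambda>w'$ by \eqref{eq:violation}.

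\smallskip
\emph{Step 3: two equilibria.} Ignore the other four links for the moment. Let user $3$ put all his power on node $2$ or on node $3$, and let $N=\sigma_2^2+g_{32}p_{32}$. Let user $2$ hold the above share, and give user $1$ the shares
\[
s_{11}=s_1+\eps-\frac{\sigma_1^2}{b_1g_{11}\lambda},\qquad
s_{12}=\Big[1-\frac{N}{b_2g_{12}\lambda}\Big]^+
\]
for $\lambda\ge\lambda_0$, where $\lambda_0<w$ is the value at which $s_{11}=0$. By \eqref{eq:noise}, user $1$ has water level $\lambda$ and uses only tight links.

Suppose first that user $3$ is on node $2$, so that $N=Y$. Then $S_1=0$ at $\lambda=\lambda_0$, and $(S_1,I_1)=(S,I)$ at $\lambda=w$. By \eqref{eq:violation} and Lemma~\ref{lem:demand}(2), some $\lambda\in[\lambda_0,w]$ satisfies $S_1\in D(I_1,\lambda)$. The link of user $3$ is tight because $y_2=Y<\sigma_3^2$.

Suppose next that he is on node $3$. Then $(S_1,I_1)=(S',I')$ at $\lambda=w'$, and $S_1\ge S'>\Pm_1/\Lambda$ at $\lambda=\Lambda$. So some $\lambda\in[w',\Lambda]$ satisfies $S_1\in D(I_1,\lambda)$. The link of user $3$ is tight because $y_3<w'\le y_2$.

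In both cases, user $1$ respects his cap since $S_1\in D(I_1,\lambda)$, and user $2$ meets his target exactly with power less than $\Lambda$. All water levels are bounded independently of the four remaining gains, so they are unaffected if these gains are small enough. By Lemma~\ref{lem:Nash}, we have two distinct equilibria.

The argument used only finitely many strict inequalities at $\lambda=w,w',\Lambda$, together with $\lambda_0<w$ and the smallness of the four gains. By continuity and the semicontinuity of $D^\pm$, these persist when all nine gains are perturbed.
\end{proof}

Open sets of gains have positive probability under Rayleigh fading. Hence, among the classes of admissible utilities that contain types (a) and (d), almost sure uniqueness holds in all networks \emph{if and only if} every member of the class is normal.

\section{Convergence to Equilibrium}

A user with a general objective must learn how much power to spend as well as where to spend it. From his SINRs he obtains the shares $s_{k\alpha}=\mathrm{sinr}_{k\alpha}/(1+\mathrm{sinr}_{k\alpha})$, and thus $S_k$, $I_k$ and $v_{k\alpha}=b_\alpha s_{k\alpha}/p_{k\alpha}$. He can then ask what is the highest price at which he would still buy the amount $S_k$.

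To make this precise, fix any bounds with $0<w_-<1/v_{k\alpha}(p)<w_+$ for all links and all $p\in\strat$; they may be arbitrarily crude. For $S,I>0$, let
\begin{equation}\label{eq:W}
W_k(S,I)=\max\Big(\{w_-\}\cup\{w\in[w_-,w_+]:D_k^+(I,w)\ge S\}\Big).
\end{equation}
For types (a), (b) and (c), omitting the bounds $w_\pm$ gives, respectively,
\begin{equation}\label{eq:Wexplicit}
W_k=\frac{\Pm_k}{S},\qquad
W_k=\min\Big\{\frac{\Pm_k}{S},\frac{C_k}{I}\Big\},\qquad
W_k=\min\Big\{\frac{\Pm_k}{S},\frac1{\pi_k}\Big\}.
\end{equation}
Writing $W_k(n)$ for the value of $W_k(S_k,I_k)$ at $p(n)$, all users update simultaneously with a common step $\theta_n\in(0,1]$:
\begin{equation}\label{eq:RD}
p_{k\alpha}(n+1)=p_{k\alpha}(n)\,\big[W_k(n)\,v_{k\alpha}(p(n))\big]^{\theta_n}.
\end{equation}
The iterates remain in $\strat$. Indeed, if $W_kS_k\le\Pm_k$, H\"older's inequality bounds the new total power by $P_k^{1-\theta_n}(W_kS_k)^{\theta_n}\le\Pm_k$. Otherwise $W_k=w_-$, and all the powers of user $k$ decrease.

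\begin{theorem}\label{thm:convergence}
Let all users be normal, and let $q$ be the (a.s.\ unique) equilibrium. Almost surely, the following holds for every $p(0)\in\strat$ with positive entries.
\begin{enumerate}
\item Under rule \eqref{eq:W}, if $\theta_n$ is nonincreasing, $\sum_n\theta_n=\infty$ and $\sum_n\theta_n^2<\infty$, then $p(n)\to q$.
\item If every user is of type \textup{(a)}, \textup{(b)} or \textup{(c)} and employs \eqref{eq:Wexplicit}, and if $\theta_n\equiv\theta\in(0,1/2]$, then $\|p(n)-q\|=O(\eta^n)$ for some $\eta<1$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{apx}. The constants in (2) may depend on the game, on $\theta$ and on $p(0)$.

\begin{remark*}
For a rate maximizer at full power, $1/W_k$ in \eqref{eq:Wexplicit} is the average marginal rate $\bar v_k=\sum_\alpha p_{k\alpha}v_{k\alpha}/\Pm_k$. So \eqref{eq:RD} is a damped form of the discrete replicator map $p_{k\alpha}\mapsto p_{k\alpha}v_{k\alpha}/\bar v_k$. Its growth rates are $\log(v_{k\alpha}/\bar v_k)$, whereas the differential equation of \cite{MBML10} uses $v_{k\alpha}-\bar v_k$. Our proof needs the logarithmic form, and we make no claim about the additive one for general utilities. Also, unlike the convergence theorem of \cite{MBML10} for rate maximizers, ours excludes a null set of gains.
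\end{remark*}

\section{Conclusions}

Almost sure uniqueness in the parallel MAC does not require a potential. Within the admissible utilities of rate and power, it follows from a condition on each user's demand which can be checked without knowing the network. This condition is also necessary, once rate maximizers and users with rate targets are allowed to take part. It further ensures that the distributed scheme \eqref{eq:RD} reaches equilibrium for almost all gains.

Our arguments rely on scalar channels in which all users face the same received power at each node, and the convergence proof uses synchronous updates with a common step. We leave open whether the results extend to multi-antenna terminals or to users who learn at different speeds.

\appendix

\section{Proof of Convergence}\label{apx}

In place of a potential, we will use a maximum principle on the forest of links used at equilibrium. We begin with two lemmas.

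Assume that the gains are generic, and mark the values of $y,s,S,I$ at $q$ with a star. The set $F=\{(k,\alpha):q_{k\alpha}>0\}$ consists of tight links, so Lemma~\ref{lem:generic} applies to it. Call user $k$ \emph{active} if $q_k\neq0$ and \emph{silent} otherwise. Put $w_k^*=w_k(q)$ for an active user, and
\[
w_k^*=\inf\{w>0:0\in D_k(0,w)\}\le w_k(q)
\]
for a silent one.

\begin{lemma}\label{lem:strict}
Almost surely, $w_k^*v_{k\alpha}(q)<1$ for every link $(k,\alpha)\notin F$.
\end{lemma}

\begin{proof}
The weak inequality is \eqref{eq:level}. Fix all gains except $g_{k\alpha}$. Suppose that two values $g<g'$ of this gain are both generic, with equilibria $q,q'$ that do not use $(k,\alpha)$. Lowering an unused gain makes no deviation more profitable, so $q'$ is also an equilibrium for $g$. Thus $q=q'$ by Theorem~\ref{thm:unique}.

The values of $y_\alpha^*$ and $w_k^*$ then agree in the two games (an active user's level can be read from a link that he uses). So $w_k^*b_\alpha g_{k\alpha}=y_\alpha^*$ cannot hold in both. At most one generic value of $g_{k\alpha}$ therefore violates the claim at this link. By \eqref{eq:Nash} and uniqueness, $q$ is continuous on the Borel set of generic gains, so the violation is a measurable event. Fubini's theorem shows that it is null.
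\end{proof}

\begin{lemma}\label{lem:W}
Let $W$ be given by \eqref{eq:W} for a normal user, and let $\hat S\in D(\hat I,\hat w)$ with $w_-<\hat w<w_+$.
\begin{enumerate}
\item If $S>\hat S$ and $I>\hat I$, then $W(S,I)\le\hat w$. If $S<\hat S$ and $I<\hat I$, then $W(S,I)\ge\hat w$.
\item If $\hat w$ is not flat, then in either case $W$ is bounded away from $\hat w$ in a neighborhood of $(S,I)$.
\end{enumerate}
Moreover, a silent user has $W_k\le\max\{w_-,w_k^*\}$.
\end{lemma}

\begin{proof}
(1) In the first case, \eqref{eq:normal} gives $D^+(I,w)\le\hat S<S$ for all $w>\hat w$. In the second, it gives $D^-(I,w)\ge\hat S>S$ for all $w<\hat w$.

(2) Take $J$ strictly between $\hat I$ and $I$. In the first case, $D^+(J,\hat w)\le\hat S<S$ because $\hat w$ is not flat. Hence $D^+(J,\tilde w)<S$ for some $\tilde w\in(w_-,\hat w)$. Part (1), applied at $(J,\tilde w)$, gives $W\le\tilde w$ near $(S,I)$. In the second case, we likewise get $D^-(J,\tilde w)>S$ for some $\tilde w\in(\hat w,w_+)$, so $W\ge\tilde w$ near $(S,I)$.

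Finally, let $k$ be silent and $w>w_k^*$. Then $0\in D_k(0,\tilde w)$ for some $\tilde w<w$, so \eqref{eq:normal} gives $D_k(I,w)=\{0\}$ for all $I>0$.
\end{proof}

\subsection*{Coordinates on the forest}
Assume from now on the conclusion of Lemma~\ref{lem:strict}. For part (1) of the theorem, replace $w_k^*$ by $\max\{w_-,w_k^*\}$ for silent users; this preserves that conclusion. In part (2), a silent user must be of type (c), and $w_k^*=1/\pi_k$. In both cases, the number $\delta_{k\alpha}=-\log(w_k^*v_{k\alpha}(q))$ vanishes on $F$ and is positive and finite off $F$.

Because $F$ is a forest, we can choose $x(0)\in\R^{\play\sqcup\act}$ such that $p_{k\alpha}(0)=q_{k\alpha}e^{x_k(0)-x_\alpha(0)}$ on $F$. Define
\begin{equation}\label{eq:x}
\begin{aligned}
x_k(n+1)&=x_k(n)+\theta_n\log\big(W_k(n)/w_k^*\big),\\
x_\alpha(n+1)&=x_\alpha(n)+\theta_n\log\big(y_\alpha(n)/y_\alpha^*\big).
\end{aligned}
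\end{equation}
Since $\log(W_kv_{k\alpha})=\log(W_k/w_k^*)-\log(y_\alpha/y_\alpha^*)-\delta_{k\alpha}$, the update \eqref{eq:RD} gives
\begin{equation}\label{eq:rep}
\frac{g_{k\alpha}p_{k\alpha}(n)}{y_\alpha^*}=\xi_{k\alpha}(n)\,e^{x_k(n)-x_\alpha(n)},
\qquad \xi_{k\alpha}(n)=\xi_{k\alpha}(0)\,e^{-\delta_{k\alpha}t_n},
\end{equation}
where $t_n=\sum_{j<n}\theta_j$ and $\xi_{k\alpha}\equiv s^*_{k\alpha}$ on $F$. The remainder $r_n=\sum_{(k,\alpha)\notin F}\xi_{k\alpha}(n)$ is nonincreasing and tends to $0$. Also $\sum_n\theta_nr_n<\infty$, because $\theta_ne^{-\delta t_n}\le e^{\delta}\int_{t_n}^{t_{n+1}}e^{-\delta t}\,dt$.

Let $\nu_\alpha=\sigma_\alpha^2/y_\alpha^*$, so that $\nu_\alpha+\sum_ks^*_{k\alpha}=1$, and put
\[
Z_\alpha=\nu_\alpha e^{x_\alpha}+\sum\nolimits_\ell\xi_{\ell\alpha}e^{x_\ell}.
\]
Then $y_\alpha/y^*_\alpha=Z_\alpha e^{-x_\alpha}$, and therefore
\begin{equation}\label{eq:Z}
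s_{k\alpha}=\xi_{k\alpha}e^{x_k}/Z_\alpha,\qquad
x_\alpha(n+1)=(1-\theta_n)x_\alpha(n)+\theta_n\log Z_\alpha(n).
\end{equation}
In what follows, a \emph{tree} is a component of $F$ with at least one link.

\subsection*{Proof of Theorem~\ref{thm:convergence}(1)}

\emph{Step 1: boundedness.} The rule $W_k$ may be discontinuous, so we allow the users a small margin in the maximum principle. Put $B=\log(w_+/w_-)$, $\nu=\min_\alpha\nu_\alpha$ and $\bar b=\max_\alpha b_\alpha$. Choose $L$ such that $\nu L\ge2(B+1)$, and such that $\nu L\min\{S_k^*,I_k^*\}\ge4\bar b$ for all active $k$. With $\eps_n=L(\theta_n+r_n)$, define
\begin{align*}
M_n&=\max\Big\{\max_\alpha x_\alpha(n),\ \max_{k}x_k(n)-\eps_n\Big\},\\
m_n&=\min\Big\{\min_\alpha x_\alpha(n),\ \min_{k\text{ active}}x_k(n)+\eps_n\Big\}.
\end{align*}
The numbers $\gamma_n=\theta_n\eps_n+\eps_n-\eps_{n+1}$ are nonnegative and summable. We claim that
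\begin{equation}\label{eq:max}
M_{n+1}\le M_n+\gamma_n,\qquad m_{n+1}\ge m_n-\gamma_n
\end{equation}
as soon as $\eps_n\le1$ and $r_n\le1/2$.

Drop the index $n$, and note that $\nu\eps/2>B\theta+r$. Using $1-e^{-\eps}\ge\eps/2$ and the convexity of the exponential, we have
\begin{align}
Z_\alpha&\le e^{M+\eps}\big(\nu_\alpha e^{-\eps}+1-\nu_\alpha+r\big)\le e^{M+\eps+r-\nu\eps/2}<e^{M+\eps-B\theta},\label{eq:upper}\\
Z_\alpha&\ge e^{m-\eps}\big(\nu_\alpha e^{\eps}+1-\nu_\alpha\big)\ge e^{m-\eps+\nu\eps}.\label{eq:lower}
\end{align}
By \eqref{eq:Z}, the next value of $x_\alpha$ lies in $[m-\theta\eps,M+\theta\eps]$.

A user's coordinate moves by at most $B\theta$, and that of a silent user never increases (Lemma~\ref{lem:W}). Let $k$ be active with $x_k>M+\eps-B\theta$. By \eqref{eq:Z} and \eqref{eq:upper}, all his shares exceed their equilibrium values. Lemma~\ref{lem:W}(1) then gives $W_k\le w_k^*$, so $x_k$ does not increase. In every case, the next value of $x_k$ is at most $M+\eps$.

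Now let $k$ be active with $x_k<m-\eps+B\theta$. By \eqref{eq:lower},
\[
s_{k\alpha}\le\xi_{k\alpha}e^{-\nu\eps/2}\le(1-\nu\eps/4)\,\xi_{k\alpha}.
\]
In particular, his shares off $F$ sum to at most $r$. The function $\phi$ is convex, with $\phi(0)=0$ and $\phi(s)\le s$ on $[0,1/2]$. Hence
\[
S_k\le(1-\nu\eps/4)S_k^*+\bar br<S_k^*,\qquad
I_k\le(1-\nu\eps/4)I_k^*+\bar br<I_k^*.
\]
So $W_k\ge w_k^*$, and $x_k$ does not decrease. The next coordinate of every active user is thus at least $m-\eps$. This proves \eqref{eq:max}.

It follows that all coordinates are bounded above, and that those of nodes and active users are bounded below. By \eqref{eq:rep}, all powers and shares off $F$ are $O(r_n)$.

\smallskip
\emph{Step 2: localization.} Fix a tree $T$, and let the extrema in $M_n$ and $m_n$ range over $T$ only. The other vertices enter the proof of \eqref{eq:max} in two places: the terms $\xi_{\ell\alpha}e^{x_\ell}$ with $(\ell,\alpha)\notin F$ in \eqref{eq:upper}, and the shares off $F$. By Step 1, there is a constant $\Gamma\ge1$ such that the former sum to at most $\Gamma r_ne^{M_n}$ and the latter to at most $\Gamma r_n$. So \eqref{eq:max} holds on $T$ once $r_n$ is replaced by $\Gamma r_n$ throughout. Since $\gamma_n$ is summable and $\eps_n\to0$, the limits
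\[
M=\lim_n\max_{i\in T}x_i(n),\qquad m=\lim_n\min_{i\in T}x_i(n)
\]
exist.

\smallskip
\emph{Step 3: the two limits agree.} Let $x(n_j)|_T\to z$ along a subsequence, so that $\max z=M$ and $\min z=m$. The drifts $d_i(n)=(x_i(n+1)-x_i(n))/\theta_n$ are bounded.

We first observe that a vertex with $z_i=M$ cannot have $d_i(n)\le-\kappa<0$ for all large $n$ at which $x(n)|_T$ lies in a fixed neighborhood of $z$. Otherwise, take $h>0$ small and choose $n_j'<n_j$ with $h\le t_{n_j}-t_{n'_j}\le2h$. For large $j$, the iterates between these two times stay in the neighborhood. This gives $x_i(n_j')\ge x_i(n_j)+\kappa h$, which contradicts the definition of $M$.

Suppose now that $z_i=M$ and that $i$ has a neighbor in $T$ with a smaller value. Up to errors $O(r_n)$, the quantities in \eqref{eq:Z} on $T$ are the continuous functions of $x|_T$ obtained by deleting the links off $F$. Evaluate these functions at $z$. If $i$ is a node, then $\log Z_i<M=z_i$, so its drift is negative near $z$, which is impossible. If $i$ is a user, then $Z_\alpha\le e^M$ at all his neighbors, strictly at one of them, so $S_i>S_i^*$ and $I_i>I_i^*$. By Lemma~\ref{lem:W}(2), this is also impossible unless $w_i^*$ is flat.

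As $T$ is connected, the set $\{i:z_i=M\}$ either equals $T$ or contains a user at a flat level. Reversing the inequalities gives the same for $\{i:z_i=m\}$. If $M>m$, then $T$ contains two such users, contrary to Lemma~\ref{lem:generic}. Thus $M=m$, and $p_{k\alpha}(n)/q_{k\alpha}=e^{x_k(n)-x_\alpha(n)}\to1$ on $T$. Together with Step 1, this proves that $p(n)\to q$. \qed

\subsection*{Proof of Theorem~\ref{thm:convergence}(2)}

Now $r_n$ decays geometrically. By \eqref{eq:x} and \eqref{eq:Z}, we can write $x(n+1)=G_n(x(n))$. We will express $G_n$ through stochastic matrices.

Put $Z_\alpha^{-k}=Z_\alpha-\xi_{k\alpha}e^{x_k}$, so that the logarithm of the SINR is
\[
\zeta_{k\alpha}=\log\xi_{k\alpha}+x_k-\log Z_\alpha^{-k}.
\]
As a function of $\zeta_k$, $\log W_k$ is the minimum of at most two smooth branches. On the branches $\Pm_k/S$, $C_k/I$ and $1/\pi_k$, the number $\mu_{k\alpha}=-\partial\log W_k/\partial\zeta_{k\alpha}$ equals, respectively,
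\[
b_\alpha s_{k\alpha}(1-s_{k\alpha})/S_k,\qquad b_\alpha s_{k\alpha}^2/I_k,\qquad 0.
\]
Since $\phi(s)\ge s^2/2$, we have $\sum_\alpha\mu_{k\alpha}\le2$; for type (c), the sum is at most $1$. On each branch, the rows of the Jacobian of $G_n$ for a node $\alpha$ and a user $k$ are
\[
(1-\theta)\mathbf e_\alpha+\theta\nabla\log Z_\alpha,\qquad
\Big(1-\theta\sum_\alpha\mu_{k\alpha}\Big)\mathbf e_k+\theta\sum_\alpha\mu_{k\alpha}\nabla\log Z_\alpha^{-k},
\]
where $\mathbf e_i$ is a unit vector. For $\theta\le1/2$, these are probability vectors. Along a segment, a minimum of finitely many smooth functions is Lipschitz and has almost everywhere the derivative of a minimizing branch. Averaging the rows over the segment from $0$ to $x(n)$ therefore gives a stochastic matrix $\mathbf A(n)$ with
\[
x(n+1)=\mathbf A(n)x(n)+G_n(0).
\]

At $x=0$, the shares are $s^*+O(r_n)$. For an active user, \eqref{eq:Nash} and Example~\ref{ex:standard} give $W_k(S_k^*,I_k^*)=w_k^*$, and $W_k$ is locally Lipschitz. For a silent user, $W_k=1/\pi_k=w_k^*$ once his shares are small. Hence $G_n(0)=O(r_n)$, and $x(n)$ is bounded.

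Fix a tree $T$. Because $x(n)$ is bounded, the entries $A_{ij}(n)$ with $i\in T$ and $j\notin T$ are $O(r_n)$. Moving them to the diagonal, we obtain stochastic matrices $\mathbf A_T(n)$ with
\[
x(n+1)|_T=\mathbf A_T(n)\,x(n)|_T+O(r_n).
\]
There is also a $\kappa\in(0,1/2]$ such that, for large $n$ and all links $(k,\alpha)$ of $T$:
\begin{itemize}
\item $A_{\alpha\alpha}(n)\ge\kappa$ and $A_{\alpha k}(n)\ge\kappa$;
\item $A_{kk}(n)\ge\kappa$ if $w_k^*$ is flat, since $k$ is then of type (c);
\item $A_{k\alpha}(n)\ge\kappa$ if $w_k^*$ is not flat.
\end{itemize}
For the last bound, note that $\mu_{k\alpha}\,\partial\log Z_\alpha^{-k}/\partial x_\alpha$ is bounded away from $0$ on the first two branches. The constant branch occurs only for type (c). In that case $w_k^*<1/\pi_k$, so this branch is not minimizing on a fixed initial fraction of the segment.

Root $T$ at its user with a flat level if there is one (there is at most one), and at a node otherwise. Every other vertex gives weight at least $\kappa$ to its parent, and the root gives weight at least $\kappa$ to itself. With $N=|T|$, the root column of a product of $N$ consecutive matrices $\mathbf A_T(n)$ thus has all entries at least $\kappa^N$. The oscillation $\omega_n=\max_Tx(n)-\min_Tx(n)$ consequently satisfies
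\[
\omega_{n+N}\le(1-\kappa^N)\,\omega_n+O(r_n),
\]
so it decays geometrically. By \eqref{eq:rep}, $p_{k\alpha}(n)-q_{k\alpha}$ is $O(\omega_n)$ on $T$ and $O(r_n)$ off $F$. \qed

\end{document}
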